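# Cross-validation for a measure with an unknown singular part: asymptotic optimality and the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sample from a probability measure on $\mathbb R^d$ that is the sum of a nonzero part with bounded density $f$ and an unknown singular part. For a sufficiently regular kernel of order $r$, we construct a cross-validated estimate of $f$. We compare it with an oracle that discards exactly the singular observations and then uses the best bandwidth. The ratio of the two integrated square errors tends to one almost surely whenever the singular part is carried by the union of a porous set and a set covered by $O(\delta^{-k^*})$ balls of radius $\delta$, where $k^*=\max\{d/2,\,d^2/(d+2r)\}$. The only further condition is that the singular part has compact support or the measure has a moment of some positive order. Porous sets include compact Lipschitz hypersurfaces and fractals of dimension arbitrarily close to $d$. The exponent $k^*$ is sharp: for any larger exponent, every estimator loses a power of $n$, along a subsequence, at some fixed measure.

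## 1. Introduction

Sabre [14, 15] studied the estimation of the density $f$ in a mixed measure

$$d\mu=f(x)\,dx+d\nu, \tag{1}$$

where $\mu$ is bivariate and $\nu$ consists of finitely many atoms and measures on lines. In his application to agricultural soil, the atoms come from cavities and the lines from the passage of tractors. In [15] the smoothing parameters are chosen by least squares cross-validation. The optimality theorem stated there concerns the model without lines, requires known boxes around the atoms, and assumes the asymptotic equivalence of the different square errors.

When $\nu=0$ the problem has a definitive solution. Least squares cross-validation is due to Rudemo [13] and Bowman [2]. Hall [6] proved its optimality for smooth densities. Stone [18] showed, for bounded densities with no smoothness, that its integrated square error is almost surely equivalent to that of the best bandwidth. For the usual kernels a single atom destroys this property, because ties drive the selected bandwidth to zero [17].

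We ask for which singular parts Stone's conclusion can be recovered, in any dimension, when nothing is known about their location or shape. The benchmark is the best kernel estimate computed after a perfect removal of the singular observations. For bounded $f$, a regular kernel of order $r$, and a weak tail condition, we obtain two answers.

- **Porous singular sets cost nothing**, even in the leading constant. A bounded set is porous exactly when its Assouad dimension is less than $d$ [11].
- **Without porosity there is a critical dimension.** The benchmark can be attained for all sets with covering numbers $O(\delta^{-k})$ if and only if

$$k\le k^*=\max\Big\{\frac d2,\ \frac{d^2}{d+2r}\Big\}. \tag{2}$$

One estimate handles both kinds of sets and their unions. In the plane $k^*=1$, so the lines of Sabre's model have exactly the critical dimension. The counterexamples above $k^*$ are carried by countable compact sets, so no bound on the Hausdorff dimension is sufficient.

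The closest published work is that of Saha and Ramdas [16], who delete repeated observations. They obtain consistency for discrete $\nu$, and the usual Hölder rate for finitely many atoms that are not too light. Kim et al. [8] study kernel estimates of singular measures, but their target is the smoothed measure. Under arbitrary contamination of fixed mass, $f$ cannot be estimated consistently [10]. We know of no published theorem of Stone's type for an unknown non-atomic singular part.

Our proofs borrow several ideas. Polynomial corrections of small counts, and lower bounds by moment matching, come from functional estimation [9, 19]. The positivity of a contamination is exploited in [3]. Selection by pairwise comparison appears in [1, 5]. The link between random Cantor sets and branching processes is classical [7].

Section 2 constructs the estimate. Section 3 gives the cross-validation criterion, and Section 4 the optimality theorem and its converse. The proofs are in Section 5 and examples in Section 6.

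## 2. Kernel estimate of the density function

Let $X_1,X_2,\dots$ be independent with law (1) on $\mathbb R^d$, where $\nu$ is carried by a Borel set $S$ of Lebesgue measure zero. An observation is *regular* if it lies outside $S$. We split the empirical measure as $\mu_n=\mu_n^\circ+\nu_n$, where $\mu_n^\circ$ gives mass $1/n$ to each regular observation.

The kernel $K$ is even and continuous, with $\int(1+|x|^r)|K|<\infty$ for an even integer $r\ge2$. Its Fourier transform $\kappa=\mathcal FK$ satisfies, for some $c,C>0$,

$$|\kappa(\omega)|\le Cw(\omega),\quad w(\omega)=\prod_{i=1}^d\frac1{1+\omega_i^2},\qquad c\min(1,|\omega|^r)\le|1-\kappa(\omega)|\le C|\omega|^r. \tag{3}$$

These conditions are in force throughout. With $K_h=h^{-d}K(\cdot/h)$, put

$$f_h^\circ=K_h*\mu_n^\circ,\qquad ISE(\psi)=\int(\psi-f)^2dx.$$

The oracle estimate $f_h^\circ$ cannot be computed from the data.

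A set is *porous* if, for some $c>0$, every ball of radius $t\le1$ contains a ball of radius $ct$ that misses the set. We write $N(A,\delta)$ for the least number of balls of radius $\delta$ that cover $A$. Our assumptions are as follows.

- **a)** $f$ is bounded and $a=\int f>0$.
- **b)** Either $\nu$ has compact support, or $\mu$ has a finite moment of some positive order.
- **c)** $S=S_1\cup S_2$, where $S_1$ is porous and $N(S_2,\delta)=O(\delta^{-k^*})$ as $\delta\to0$.

If $\nu$ has compact support, we take $S$ bounded. The construction below uses none of these sets or constants. It is defined for all $n$ larger than a number depending on $d$ and $r$.

**Grids.** The bandwidth ranges over
$$\Lambda_n=\{e^{-j/\log n}:j=0,1,\dots\}\cap[n^{-1/d},1].$$
Put $z=\lceil\log\log n\rceil$. For $h\in\Lambda_n$, let $s$ be the power of two in $[h,2h)$. We use three nested families of half-open dyadic cubes.

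- *Blocks* have side $s$.
- Each block is cut into $m$ equal *panels*, where $m$ is the largest power of $2^d$ not exceeding $z$.
- *Cells* have volume $v$, the largest power of $2^{-d}$ such that $nv\le1/(z\log^2z)$.

Let $n_q$ be the number of observations in the cell $q$.

**A saturating count.** Let $L_j(x)=\sum_i\binom ji(-x)^i/i!$ be the Laguerre polynomials, which are orthonormal for $e^{-x}dx$ on $[0,\infty)$. Put

$$P=\frac1z\sum_{j=0}^{z-1}L_j,\qquad \phi(t)=\int_0^te^{-x}P(x)^2dx,\qquad g(l)=\sum_{0\le j<l}(P^2)^{(j)}(0).$$

If $Y$ is Poisson with mean $t$, then $\frac d{dt}Eg(Y)=E[g(Y+1)-g(Y)]=e^{-t}P(t)^2$. Orthonormality, the bound $|P^{(i)}(0)|\le\binom zi$ and the Leibniz formula now give

$$Eg(Y)=\phi(t),\qquad \phi\text{ increases from }0\text{ to }1/z,\qquad g(0)=0,\qquad |g|\le16^z. \tag{4}$$

Let $\phi_*$ equal $\phi$ on $[0,1/(z\log z)]$, and extend it continuously to $\mathbb R$ with slope one. Since $|P(t)-1|\le e^{zt}-1$ for $t\ge 0$,

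$$|\phi_*'-1|\le C/\log z. \tag{5}$$

Thus $g$ counts a bounded density almost correctly, while in expectation a cell contributes at most a fraction $1/z$ of one observation, however much singular mass it holds.

**Candidates in a block.** Let $\mathcal P$ be the space of polynomials of degree less than $r$. Let $B$ be a block and $T$ a union of at most $m/\log z$ of its panels, possibly empty. For $p\in\mathcal P$ put

$$\rho_{T,p}=\sum_{q\subset B\setminus T}\frac{g(n_q)-\phi_*(n\int_qp)}{nv}\,\mathbf 1_q .$$

There is a unique $p_T\in\mathcal P$ for which $\rho_{T,p_T}$ is orthogonal to $\mathcal P$ in $L^2(B)$. Indeed, this is the stationarity condition for

$$p\mapsto\sum_{q\subset B\setminus T}\Big[\Phi\Big(n\int_qp\Big)-g(n_q)\,n\int_qp\Big],\qquad \Phi'=\phi_*.$$

The linear map $p\mapsto(\int_qp)_{q\subset B\setminus T}$ is injective, because $v/s^d\to0$ and $|T|/s^d\to0$. By (5), the function above is therefore strictly convex and coercive. Define the signed measure

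$$\sigma_T=(p_T\mathbf 1_B+\rho_{T,p_T})\,dx.$$

**The cleaned measure.** Consider a block $B\subset[-n^z,n^z)^d$ that contains an observation. Give the raw measure $\mu_n|_B$ the score $\mu_n(B)$. Give each $\sigma_T$ the score $\sigma_T(B)+\tau_B$, where

$$\tau_B=(\log n)^6\sqrt{\min\{s^d,\mu_n(B)\}/n}.$$

Keep a candidate of smallest score. In all other blocks keep $\mu_n|_B$. Let $\hat\mu_h$ be the sum of the measures kept. The estimate with bandwidth $h$ is

$$\hat f_h=K_h*\hat\mu_h .$$

## 3. Estimation of integrated square error

Let $\hat a$ be the proportion of observations lying in cells with $n_q\le\log n$. For a finite signed measure $\sigma$, put

$$Q_h(\sigma)=\int(K_h*\sigma)^2dx-2\int K_h*\sigma\,d\sigma,\qquad LS(h;\sigma)=Q_h(\sigma)+\frac{2\hat aK(0)}{nh^d}.$$

For $\sigma=\mu_n$ and $\hat a=1$, this is the usual leave-one-out criterion, with $n^2$ in place of $n(n-1)$. We compare two bandwidths on the measure cleaned at the smaller one:

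$$\Delta(h,h')=LS(h;\hat\mu_{h\wedge h'})-LS(h';\hat\mu_{h\wedge h'}).$$

Errors will be measured against

$$R(h)=b(h)^2+\frac{a\|K\|_2^2}{nh^d},\qquad b(h)=\|K_h*f-f\|_2 .$$

**Theorem 3.1.** *Under a)–c), almost surely and uniformly in $h,h'\in\Lambda_n$:*

- *i)* $\|\hat f_h-f_h^\circ\|_2^2=o(R(h))$ *and* $ISE(\hat f_h)=(1+o(1))R(h)$;
- *ii)* $\Delta(h,h')=ISE(\hat f_h)-ISE(\hat f_{h'})+o(R(h)+R(h'))$.

## 4. Asymptotic optimality theorems

Let $\hat h$ minimize $\max_{h'\in\Lambda_n}\Delta(h,h')$ over $h\in\Lambda_n$.

**Theorem 4.1.** *Under a)–c),*

$$\lim_{n\to\infty}\frac{ISE(\hat f_{\hat h})}{\inf_{h>0}ISE(f_h^\circ)}=1\quad a.s. \tag{6}$$

The converse applies to all estimators, whether or not they use a kernel.

**Theorem 4.2.** *For every $k>k^*$ there is $\gamma>0$ with the following property. For every sequence of estimators $\tilde f_n$ there is a measure (1) such that*

- *$f$ is nonzero, continuous and compactly supported;*
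- *$\nu$ is carried by a countable compact set $S$ with $N(S,\delta)=O(\delta^{-k})$;*
- $\displaystyle\limsup_{n\to\infty}\ \Pr\Big(ISE(\tilde f_n)\ge n^{\gamma}\inf_{h>0}ISE(f_h^\circ)\Big)=1.$

A set with finite covering numbers is bounded, so the two theorems give the following.

**Corollary 4.1.** *Consider all measures satisfying a) whose singular part is carried by a set with $N(S,\delta)=O(\delta^{-k})$. An estimator with property (6) at every one of these measures exists if and only if $k\le k^*$.*

## 5. Proofs

The constants $c,C$ do not depend on $n$, on the bandwidth or on the block. We write $\langle\psi,\sigma\rangle=\int\psi\,d\sigma$ and $Z=\mu_n^\circ-f\,dx$. We use the following consequences of two known inequalities, both valid for $t\ge1$.

**(B)** (Pinelis [12].) Let $Y_i$ be independent centred variables in a separable Hilbert space, with $\|Y_i\|\le M$ and $\sum E\|Y_i\|^2\le\Sigma^2$. Then
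$$\Pr\Big(\big\|\textstyle\sum Y_i\big\|>t(\Sigma+M)\Big)\le2e^{-t/2}.$$

**(U)** (Giné, Latała and Zinn [4].) Let $H$ be symmetric, with $|H|\le M$, $EH(x,X_1)=0$ and $EH(x,X_1)^2\le\Sigma^2$ for all $x$. Then, with absolute constants,
$$\Pr\Big(\big|\textstyle\sum_{i\ne j\le n}H(X_i,X_j)\big|>t^2(n\Sigma+M)\Big)\le Ce^{-ct}.$$

We always take $t=\log^2n$. By the Borel–Cantelli lemma, the resulting bounds hold almost surely for large $n$, simultaneously over any deterministic family of $\exp(o(\log^2n))$ instances.

### 5.1. Preliminary lemmas

By (3) and Plancherel's formula,

$$b(h)^2\asymp\int\min(1,|h\omega|^{2r})\,|\mathcal Ff(\omega)|^2d\omega\ \ge\ c\min(1,h^{2r}). \tag{7}$$

Hence $R(s)\asymp R(h)$, $\inf_hR(h)\to0$ and $R(h)\ge cn^{-2r/(2r+d)}$. Moreover, for fixed $A>0$ and $0<\eta\le d$,

$$(\log n)^A\,\frac{1+h^{\eta-d}}n=o(R(h))\quad\text{uniformly in }h>0. \tag{8}$$

To see this, compare with $1/(nh^d)$ when $h\le n^{-1/(4r+2d)}$, and with (7) otherwise.

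The first lemma is essentially Stone's analysis [18], which we prove in the form needed here.

**Lemma 5.1.** *Assume only a). Let $W$ be a bounded, even, integrable function. Almost surely, uniformly over any deterministic set of polynomially many bandwidths,*

$$\langle W_h*Z,Z\rangle=\frac{aW(0)}{nh^d}+o(R(h)), \tag{9}$$

$$ISE(f_h^\circ)=(1+o(1))R(h),\qquad Q_h(\mu_n^\circ)+\frac{2aK(0)}{nh^d}=C_n+(1+o(1))R(h), \tag{10}$$

*where $C_n$ does not depend on $h$. Furthermore $\inf_{h>0}ISE(f_h^\circ)\sim\min_{\Lambda_n}R$ almost surely.*

*Proof.* Put $Y_x=\mathbf 1_{x\notin S}\,\delta_x-f\,dx$ and $H(x,y)=\langle W_h*Y_x,Y_y\rangle$. The left side of (9) is $n^{-2}\sum_{i,j}H(X_i,X_j)$. Its diagonal part equals
$$\mu_n^\circ(\mathbb R^d)\frac{W(0)}{nh^d}+O(1/n).$$
We have $|H|\le Ch^{-d}$ and
$$EH(x,X_1)^2\le\|f\|_\infty\|W_h*Y_x\|_2^2\le Ch^{-d}.$$
By (U), the off-diagonal part is $O(\log^4n\,(h^{-d/2}/n+h^{-d}/n^2))$. Now (8) gives (9).

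Let $\psi_h=K_h*f-f$. Expanding the squares gives

$$ISE(f_h^\circ)=b(h)^2+2\langle K_h*\psi_h,Z\rangle+\langle(K*K)_h*Z,Z\rangle,$$

$$Q_h(\mu_n^\circ)=C_n+b(h)^2+2\langle K_h*\psi_h-\psi_h,Z\rangle+\langle(K*K-2K)_h*Z,Z\rangle,$$

with $C_n=-\|f\|_2^2-2\langle f,Z\rangle$. The functions $\psi_h$ and $K_h*\psi_h$ are uniformly bounded and have $L^2$ norm $O(b(h))$. By (B) and (8), the linear terms are
$$O\big(\log^2n\,(b(h)n^{-1/2}+n^{-1})\big)=o(R(h)).$$
Together with (9), this proves (10).

For the last assertion, note that $\kappa$ is bounded and Lipschitz, so
$$|\kappa(h\omega)-\kappa(h'\omega)|^2\le C|h-h'|^{1/2}|\omega|^{1/2}\,w((h\wedge h')\omega).$$
The right side is integrable. Hence $[n^{-6},n]$ has a net of polynomial size that approximates $K_h$ within $1/n$ in $L^2$. The first relation in (10) therefore holds uniformly on this interval.

For $h>n$ we have $\|f_h^\circ\|_2\to0$ uniformly. For $h<n^{-6}$, we use two facts. The regular observations are eventually $n^{-4}$-separated, by Borel–Cantelli. Also $|K*K(x)|\le C/|x|$, since $K$ is bounded and has a first moment. Thus
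$$\|f_h^\circ\|_2^2\ge \frac{\mu_n^\circ(\mathbb R^d)}{nh^d}\big(\|K\|_2^2-C/n\big)\to\infty.$$
It follows that $\inf_hISE(f_h^\circ)\sim\inf_hR(h)$.

Finally, $\kappa$ is of class $C^r$ with bounded derivatives, and (3) gives $|\nabla\kappa(\omega)|\le C|\omega|^{r-1}$. As $\kappa$ vanishes at infinity,
$$\sup_{\omega\neq0}\frac{|\kappa(t\omega)-\kappa(\omega)|}{|1-\kappa(\omega)|}\to0\quad\text{as }t\to1.$$
So $R(th)/R(h)\to1$ uniformly. Near-minimizers of $R$ satisfy $h\to0$ and $nh^d\to\infty$. Hence $\min_{\Lambda_n}R\sim\inf_hR$. ∎

We measure the cleaning error at side $s$ by the Hilbertian norm

$$[e]^2=\iint\exp(-|x-y|_1/s)\,de(x)\,de(y)=\Big(\frac s\pi\Big)^d\int w(s\omega)|\mathcal Fe(\omega)|^2d\omega. \tag{11}$$

This norm is at most the total variation of $e$, and $[\delta_x-\delta_y]^2\le2|x-y|_1/s$. Let $\Pi_B$ be the orthogonal projection of $L^2(B)$ onto $\mathcal P$, and put
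$$\beta_B=s^{d/2}\|f-\Pi_Bf\|_{L^2(B)}.$$

**Lemma 5.2.** *Let $e_B$ be finite signed measures on the blocks $B$, finitely many of them nonzero. Then*

- *i)* $|\langle p,e_B\rangle|\le Cs^{-d/2}\|p\|_{L^2(B)}[e_B]$ *for $p\in\mathcal P$, and in particular* $|e_B(B)|\le C[e_B]$;
- *ii)* $[\sum_Be_B]^2\le C\sum_B[e_B]^2$;
- *iii)* $\sum_B\beta_B^2\le Cs^db(h)^2$.

*Proof.* For i) and ii), rescale to $s=1$.

For i), multiply $p$ by a fixed smooth cutoff equal to one on $B$. Parseval's formula, the Cauchy–Schwarz inequality and the equivalence of norms on $\mathcal P$ give the bound.

For ii), let $G(x)=\prod_i(1-x_i)\mathbf 1_{[0,1]}(x_i)$. The transform of one factor has modulus $|1-\cos\omega-i(\omega-\sin\omega)|/\omega^2$. This equals $1/2$ at zero, never vanishes, and is of order $1/|\omega|$ at infinity. So $|\mathcal FG|^2\asymp w$ and $[e]\asymp\|G*e\|_2$. The supports of the functions $G*e_B$ have bounded overlap, which proves ii).

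For iii), write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\omega|\le1/s$. The Poincaré inequality of order $r$ on each block gives
$$\sum_B\|f-\Pi_Bf\|_{L^2(B)}^2\le Cs^{2r}\|D^rf_1\|_2^2+2\|f_2\|_2^2.$$
We conclude by (7). ∎

The next lemma is the central step. Up to a negligible term, the error of every candidate is a positive measure. Its size is then governed by its total mass, and total masses can be compared from the data. Let $M(A)$ be the number of cells in $A$ that meet $S$.

**Lemma 5.3.** *Assume only a). There is a deterministic sequence $\varepsilon_n\to0$ such that, almost surely for large $n$, for every $h\in\Lambda_n$ and every block $B\subset[-n^z,n^z)^d$,*

$$\big[(\hat\mu_h-\mu_n^\circ)|_B\big]\le\varepsilon_n\beta_B+8\min\Big\{\nu_n(B),\ \tau_B+\min_T\frac{M(B\setminus T)}{nz}\Big\}. \tag{12}$$

*Proof.* In a block without observations the left side is zero, so suppose that $B$ contains one. All $o(1)$ terms below are deterministic and uniform in $h$, $B$ and $T$. We identify a function with the measure having that density.

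Put $F_q=\int_qf$. Since $f$ is bounded, $nF_q\le1/(z\log z)$ for large $n$, so $\phi(nF_q)=\phi_*(nF_q)$. Define

$$V_T=\sum_{q\subset B\setminus T}\frac{\phi(n\mu(q))-\phi(nF_q)}{nv}\mathbf 1_q,\qquad \xi_T=\sum_{q\subset B\setminus T}\frac{g(n_q)-\phi(n\mu(q))}{nv}\mathbf 1_q .$$

By (4),

$$V_T\ge0,\qquad V_T(B)\le M(B\setminus T)/(nz). \tag{13}$$

*Step 1: the random terms.* Suppose first that the sample size is Poisson with mean $n$. By (4), the summands of $\xi_T$ are independent and centred, with norm at most $2\cdot16^z/n$. Moreover
$$\operatorname{Var}g(n_q)\le16^{2z}\min\{1,n\mu(q)\}.$$
So (B) applies with $\Sigma^2=16^{2z}\min\{s^d,\mu(B)\}/(n^2v)$. Conditioning the sample size to equal $n$ multiplies probabilities by at most $C\sqrt n$.

To $Z|_B$ we apply (B) directly, with $M=2/n$ and $\Sigma^2=n^{-1}\int_Bf$. There are $\exp(O(z\log n))$ triples $(s,B,T)$. Hence, almost surely for large $n$,

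$$[\xi_T]+[Z|_B]\le C\,16^z(nv)^{-1/2}\log^2n\,\Big(\sqrt{\min\{s^d,\mu(B)\}/n}+1/n\Big).$$

By the Chernoff bound, eventually $\mu(B)\le2\mu_n(B)$ for all blocks with $n\mu(B)\ge\log^2n$. Thus every block containing an observation satisfies $\mu(B)\le\mu_n(B)\log^2n$, as well as $\min\{s^d,\mu_n(B)\}\ge1/n$. Since $\log16<3$, we have $16^z(nv)^{-1/2}=o(\log^3n)$. Therefore

$$[\xi_T]+[Z|_B]\le o(1)\,\tau_B. \tag{14}$$

*Step 2: the error of a candidate.* Let $u=f-p_T$ on $B$, and let $\bar u$ be its average on each cell. By (5),
$$\frac{\phi(nF_q)-\phi_*(n\int_qp_T)}{nv}=(1+\theta)\bar u\quad\text{on }q,$$
where $\theta$ is constant on each cell and $|\theta|\le C/\log z$. So on $B$ we have

$$\sigma_T-f=V_T+\xi_T+\mathcal E,\qquad \mathcal E=(\bar u-u+\theta\bar u)\mathbf 1_{B\setminus T}-u\mathbf 1_T .$$

The measure $(u-\bar u)\mathbf 1_q$ equals $v^{-1}\iint_{q\times q}u(x)(\delta_x-\delta_y)\,dx\,dy$. Its norm is therefore at most $(2dv^{1/d}/s)^{1/2}\int_q|u|$. Since $v/s^d\to0$ and $|T|/s^d\to0$, the Cauchy–Schwarz inequality gives

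$$[\mathcal E]\le o(1)\,s^{d/2}\|u\|_{L^2(B)}.$$

By construction $\Pi_B\sigma_T=p_T$, so $u=f-\Pi_Bf-\Pi_B(\sigma_T-f)$. Lemma 5.2 i) then gives

$$s^{d/2}\|u\|_{L^2(B)}\le\beta_B+C\big(V_T(B)+[\xi_T]+[\mathcal E]\big).$$

Combine these two inequalities, absorb $[\mathcal E]$ into the left side, and use (14). We obtain

$$[\sigma_T-\mu_n^\circ|_B-V_T]\le o(1)\big(\beta_B+V_T(B)+\tau_B\big). \tag{15}$$

*Step 3: the selection.* Let $D(\sigma)$ be the score of the candidate $\sigma$ minus $\mu_n^\circ(B)$. The candidate kept minimizes $D$. By (15) and Lemma 5.2 i),

$$\tfrac12(V_T(B)+\tau_B)-o(1)\beta_B\le D(\sigma_T)\le2(V_T(B)+\tau_B)+o(1)\beta_B. \tag{16}$$

From (15) and the left inequality in (16), each $\sigma=\sigma_T$ satisfies

$$[\sigma-\mu_n^\circ|_B]\le4D(\sigma)+o(1)\beta_B .$$

The raw candidate satisfies this too, since its error is $\nu_n|_B$ and $D=\nu_n(B)$. Apply this bound to the minimizer of $D$. The right inequality in (16), together with (13), gives (12). ∎

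### 5.2. Proof of Theorem 3.1

*Counting cubes.* By porosity there is an integer $j$ such that every dyadic cube of side at most one has a descendant, $j$ generations down, that misses $S_1$. Iterating, we find $\eta>0$ with the following property: when such a cube is cut into $l$ equal dyadic cubes, at most $Cl^{1-\eta}$ of them meet $S_1$. We may take $\eta\le1-k^*/d$.

In particular, for large $n$, the panels of a block that meet $S_1$ form an admissible set $T$, because $Cm^{1-\eta}\le m/\log z$.

For dyadic $t\le1$, put $\Theta(t)=\sum_A\min\{t^d,\mu_n(A)\}$, the sum being over the dyadic cubes $A$ of side $t$ that meet $S$. For every integer $U\ge1$,

$$\Theta(t)\le CU^dt^{d\eta}+\mu_n\big(\mathbb R^d\setminus[-U,U)^d\big).$$

If $S$ is bounded, the last term can be omitted for a fixed large $U$. Otherwise take $U=\lceil t^{-\eta/2}\rceil$, and use Markov's inequality and the strong law for the moment in b). In both cases there is $\eta'\in(0,d]$ such that, almost surely,

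$$\Theta(t)=O(t^{\eta'})\quad\text{uniformly in }n\text{ and }t. \tag{17}$$

By b), all singular observations eventually lie in $[-n^z,n^z)^d$. The cleaning error then vanishes outside this cube.

*Proof of i).* Let $e=\hat\mu_h-\mu_n^\circ$, and let $M_B$ be the number of cells of $B$ that meet $S_2$. Blocks that miss $S$ have $\nu_n(B)=0$. In the other blocks we use (12) with the set $T$ described above. Lemma 5.2 gives

$$s^{-d}[e]^2\le C\varepsilon_n^2b(h)^2+C\frac{(\log n)^{12}\,\Theta(s)}{ns^d}+\frac C{s^d}\sum_B\Big(\frac{M_B}{nz}\Big)^2 .$$

The first term is $o(R(h))$. So is the second, by (17) and (8). For the third we have
$$\sum_BM_B\le Cv^{-k^*/d},\qquad M_B\le s^d/v,\qquad nv\asymp\frac1{z\log^2z}.$$

If $k^*=d/2$, we use $\sum M_B^2\le(\sum M_B)^2$. The third term is at most
$$\frac{C}{s^dn^2z^2v}\le\frac{C\log^2z}{z}\cdot\frac1{ns^d}=o(R(h)).$$

If $k^*=d^2/(d+2r)$, we use $\sum M_B^2\le(s^d/v)\sum M_B$. The third term is at most
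$$\frac{Cv^{-1-k^*/d}}{n^2z^2}\le C\,\frac{(z\log^2z)^{1+k^*/d}}{z^2}\,n^{-2r/(2r+d)}=o(R(h)),$$
because $k^*<d$. In both cases,

$$s^{-d}[e]^2=o(R(h)). \tag{18}$$

By (3) and (11), $\|K_h*e\|_2^2\le Cs^{-d}[e]^2$. With (10), this proves i).

*Proof of ii).* We first show that $\hat a\to a$. Put $l=\lfloor\log n\rfloor$. The probability that some cell contains more than $\log n$ regular observations is at most $\sum_q(nF_q)^l/l!\le n/l!$, which is summable. So eventually only the cells meeting $S$ contribute to $\hat a-\mu_n^\circ(\mathbb R^d)$, each by at most $\min\{\mu_n(q),(\log n)/n\}$. By (17),

$$|\hat a-\mu_n^\circ(\mathbb R^d)|\le\frac{\log n}{nv}\,\Theta(v^{1/d})\to0 .$$

Since $\Delta$ is antisymmetric, we may suppose $h\le h'$. For every finite signed measure $\sigma$,

$$Q_h(\sigma)-Q_{h'}(\sigma)=(2\pi)^{-d}\int\Psi\,|\mathcal F\sigma|^2,\qquad \Psi(\omega)=(1-\kappa(h\omega))^2-(1-\kappa(h'\omega))^2 .$$

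Factoring the difference of squares and using (3),

$$|\Psi(\omega)|\le Cw(s\omega)\big(|1-\kappa(h\omega)|+|1-\kappa(h'\omega)|\big).$$

Now $\hat\mu_h=f+Z+e$. By the Cauchy–Schwarz inequality, replacing $\mu_n^\circ$ by $\hat\mu_h$ changes $Q_h-Q_{h'}$ by at most

$$Cs^{-d/2}[e]\,\big(s^{-d/2}[e]+b(h)+b(h')+s^{-d/2}[Z]\big).$$

Applying (9) with $W(x)=\exp(-|x|_1)$ gives $s^{-d}[Z]^2=O(R(h))$. By (18), the change is therefore $o(R(h)+R(h'))$. With (10) and $\hat a\to a$, we get

$$\Delta(h,h')=R(h)-R(h')+o(R(h)+R(h')). \tag{19}$$

Together with i), this proves ii). ∎

### 5.3. Proof of Theorem 4.1

Let $h^*$ minimize $R$ on $\Lambda_n$, and fix $0<\varepsilon<1$. By (19), eventually $\max_{h'}\Delta(h^*,h')\le2\varepsilon R(h^*)$. The definition of $\hat h$ and (19) then give

$$(1-\varepsilon)R(\hat h)-(1+\varepsilon)R(h^*)\le\Delta(\hat h,h^*)\le2\varepsilon R(h^*).$$

Hence $R(\hat h)\sim R(h^*)$. By Theorem 3.1 i) and Lemma 5.1,
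$$ISE(\hat f_{\hat h})\sim R(h^*)\sim\inf_{h>0}ISE(f_h^\circ)\quad a.s.\qquad∎$$

### 5.4. Proof of Theorem 4.2

We hide the height of a smooth bump among finitely many random atoms. We then combine infinitely many such bumps into one measure. The notation introduced in this subsection is local to it.

*Step 1: scales.* Fix $k'$ with $k^*<k'<\min(k,d)$, and put $\alpha_0=2r/(2r+d)$. The inequality $k'>k^*$ is equivalent to
$$1-\alpha_0<\frac{\alpha_0}{\max(d,2r)}\cdot\frac{dk'}{d-k'}.$$
We can therefore choose $\alpha<\alpha_0$ and $\beta>0$ such that

$$\beta\max(d,2r)<\alpha,\qquad 1-\alpha<\frac{\beta dk'}{d-k'}. \tag{20}$$

For large $n$, let $B$ be a cube of side $\rho=n^{-\beta}$. Cut it into *tiles* of side $\epsilon$, where $\rho/\epsilon$ is an integer and
$$\rho^{d/(d-k')}\le\epsilon\le2\rho^{d/(d-k')}.$$
Define $A>0$ by $A^2\rho^d=n^{-\alpha}$. By (20), each of

$$A,\qquad A\rho^{d/2-r},\qquad \theta^2:=nA^2\epsilon^d \tag{21}$$

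is bounded by a negative power of $n$. Let $\psi$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have its support inside $B$.

*Step 2: random Cantor densities.* Since $k'>d/2$, there are integers $D,M$ with $D^{d/2}<M\le D^{k'}$. Cut a tile into $D^d$ equal cubes and retain $M$ of them uniformly at random. Repeat independently in each retained cube, for $J$ generations. Let $\zeta$ equal $(D^d/M)^J$ on the terminal retained cubes and zero elsewhere. Then $E\zeta(x)=1$, and $\zeta$ has average one on the tile.

Let $(\cdot,\cdot)$ be the scalar product for the uniform probability on the tile, and let $\zeta'$ be an independent copy of $\zeta$. The cubes retained in both constructions form a Galton–Watson process, with at most $M$ children per cube and mean $\lambda=M^2/D^d>1$. Let $W_j$ be the size of generation $j$ divided by $\lambda^j$. Then $(\zeta,\zeta')=W_J$. Hoeffding's lemma gives

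$$E[e^{tW_j}\mid W_{j-1}]\le\exp\big\{(t+t^2M^2\lambda^{-j-1}/8)\,W_{j-1}\big\}.$$

Since $\sum_j\lambda^{-j}<\infty$, iteration shows that for some $t_0>0$,

$$\sup_JE\exp\{t_0(\zeta,\zeta')\}\le e^{2t_0}. \tag{22}$$

*Step 3: matching moments.* Fix an integer $L$. The map sending $(t_1,\dots,t_L)$ to its first $L$ power sums has a nonzero Vandermonde Jacobian at $(1,\dots,L)$. So there are $y_0>0$ and positive continuous functions $t_i(y)$ on $[0,y_0]$ such that

$$y+\sum_it_i(y)\qquad\text{and}\qquad\sum_it_i(y)^l\quad(2\le l\le L)$$

do not depend on $y$. On each tile, independently, take independent copies $\zeta_1,\dots,\zeta_L$ of $\zeta$ and put

$$\xi_y=\psi\Big(y+\sum_{i=1}^Lt_i(y)\zeta_i\Big).$$

Cumulants are homogeneous and add over independent summands. Hence the joint cumulants of the field $\xi_y$ up to order $L$ do not depend on $y$. The same is then true of the moment functions $E\xi_y^{\otimes l}$ for $l\le L$.

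For an independent copy $\xi_y'$, we have $0\le(\xi_y,\xi_y')\le C\big(1+\sum_{i,j}(\zeta_i,\zeta_j')\big)$. So (22) gives

$$\|E\xi_y^{\otimes l}\|^2=E(\xi_y,\xi_y')^l\le C^l\,l!\qquad(l\ge1),$$

where $C$ depends on $L$ but not on $J$, $n$, $y$ or the tile.

Consider on a tile the Poisson process of intensity $n(1+A\xi_y)$. Let $\ell_y$ be its likelihood ratio with respect to intensity $n$, averaged over the $\zeta_i$. For fixed intensities $n(1+u)$ and $n(1+u')$, the product of the two likelihood ratios has expectation $\exp(n\int uu')$. Expanding this exponential, we obtain under intensity $n$

$$E(\ell_y-\ell_0)^2=\sum_{l>L}\frac{\theta^{2l}}{l!}\big\|E\xi_y^{\otimes l}-E\xi_0^{\otimes l}\big\|^2\le4\sum_{l>L}(C\theta^2)^l=O(\theta^{2L+2}).$$

On the whole cube $B$, the laws for $y$ and for $0$ are thus at total variation distance $O((\rho/\epsilon)^d\theta^{L+1})$. By (21), we can fix $L$ so large that this tends to zero, uniformly in $y$ and $J$.

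*Step 4: passing to atoms.* For each tile, each $i$ and each terminal retained cube, replace the restriction of $At_i(y)\psi\zeta_i\,dx$ to that cube by one atom of the same mass. Draw its position, independently, from the normalized restriction.

The Poisson processes before and after this replacement can be coupled to agree unless some atom receives at least two points. That event has probability at most $n^2$ times the sum of the squared masses. We take $J$ so large that it is at most $1/n$.

We have constructed a random measure

$$\Gamma_{n,y}=Ay\psi\,dx+\text{finitely many atoms in }B,$$

of total mass $O(A\rho^d)$, with the following property.

**(I)** *The averaged law of the Poisson process on $B$ with intensity $n(dx+\Gamma_{n,y})$ is within $o(1)$ in total variation of a law that does not depend on $y$, uniformly in $y\in[0,y_0]$.*

The atoms have covering numbers at most $C\delta^{-k'}$ for all $\delta\le1$, uniformly in $n$. Indeed $\rho^d\le\epsilon^{d-k'}$, and they are covered by

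- $C$ balls if $\delta\ge\rho$;
- $C(\rho/\delta)^d$ balls if $\epsilon\le\delta\le\rho$;
- $C(\rho/\epsilon)^d(\epsilon/\delta)^{k'}$ balls if $\delta\le\epsilon$.

*Step 5: one fixed measure.* Take $n_j=2^{j^2}$ for $j\ge j_0$, with $j_0$ large. Place the corresponding cube $B_j$ with a corner at $(2^{-j},0,\dots,0)$, so that the cubes are disjoint. Let $f_0\ge0$ be smooth, compactly supported and equal to one on $[-1,1]^d$. Choose independent $y_j$, uniform on $[0,y_0]$, and carry out the constructions independently. Put

$$\Gamma=f_0\,dx+\sum_j\Gamma_{n_j,y_j},\qquad\mu=\Gamma/|\Gamma|,$$

where the total mass satisfies $2\le|\Gamma|\le C$.

The atoms together with the origin form a countable compact set $S$. Only $O(\log(1/\delta))$ of the cubes $B_j$ extend beyond distance $\delta$ from the origin, so
$$N(S,\delta)=O(\delta^{-k'}\log(1/\delta))=O(\delta^{-k}).$$
By (21), the bumps are summable both uniformly and in the Sobolev space $H^r$. Thus $f$ is continuous and $b(h)=O(h^r)$. For every realization of $\mu$, Lemma 5.1 gives

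$$\inf_{h>0}ISE(f_h^\circ)=O(n^{-\alpha_0})\quad a.s. \tag{23}$$

Fix $\alpha'\in(\alpha,\alpha_0)$ and take $n=n_j$. A Poisson process of intensity $n\Gamma$ has at least $n$ points with probability tending to one. A random ordered choice of $n$ of them is a sample from $\mu$, on which we compute $\tilde f_n$. Let $\psi^0$ be $\psi$ minus its mean on $B_j$, extended by zero outside $B_j$. Put

$$\tilde y=\big|\Gamma-\Gamma_{n_j,y_j}\big|\;\frac{\int\tilde f_n\psi^0}{A\|\psi^0\|_2^2},$$

with $\tilde y=0$ if this is undefined. Since $f_0=1$ on $B_j$,
$$\int f\psi^0=Ay_j\|\psi^0\|_2^2/|\Gamma|,\qquad A\|\psi^0\|_2\asymp n^{-\alpha/2}.$$
Therefore $ISE(\tilde f_n)\le n^{-\alpha'}$ implies

$$|\tilde y-y_j|\le C\big(n^{(\alpha-\alpha')/2}+A\rho^d\big)\to0 .$$

Now $\tilde y$ is computed from the Poisson process and the constructions of index other than $j$. By (I), the law of $(\tilde y,y_j)$ is within $o(1)$ in total variation of a law with independent coordinates. As $y_j$ is uniform, the last event has probability tending to zero. Thus

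$$E\ {\Pr}_\mu\big(ISE(\tilde f_{n_j})\le n_j^{-\alpha'}\big)\to0,$$

the expectation being over $\mu$. By Fatou's lemma, there is a realization of $\mu$ for which these probabilities have lower limit zero. With (23), this proves the theorem for any $0<\gamma<\alpha_0-\alpha'$. ∎

## 6. Examples and application

**Kernels.** The conditions of Section 2 hold with $r=2$ for the Gaussian kernel and for products of Epanechnikov, triangular or biweight kernels. For any even $r$ they hold with $\kappa(\omega)=\exp(-|\omega|^r)$. When $r=2$, the critical dimension takes the following values.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $k^*$ | 1/2 | 1 | 3/2 | 2 | 25/9 | 18/5 |

**Jump points and jump lines.** A finite union of points and lines in the plane is porous. Under a) and b), Theorem 4.1 therefore applies to Sabre's full model, lines included. The number and positions of the jumps are not needed, and the measures on the lines need not have densities. One may also add finitely many curves of finite length, since their covering numbers are $O(1/\delta)$.

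**Saturated measurements.** Suppose that a vector with bounded density is recorded by an instrument whose range is a compact convex body of positive probability. Values outside the range are replaced by the nearest point of the body. The recorded law has a singular part on the boundary, and $f$ generally jumps there. The boundary is porous, so (6) holds without knowledge of the range. For $d=3$ and $r=2$, the boundary has dimension $2$, which is above $k^*=3/2$.

**Fractals.** The Cantor set, the Sierpiński carpet and the Menger sponge are porous. Under a), Theorem 4.1 applies to any singular part on finitely many unknown similar copies of them.

## 7. Conclusions

For bounded densities, regular kernels and a weak tail condition, Stone's optimality property can be recovered in the presence of an unknown singular part on a porous set of any dimension. When only covering numbers are controlled, it can be recovered up to and including the exponent $\max\{d/2,\,d^2/(d+2r)\}$, and no estimator achieves it beyond that exponent.

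The results are asymptotic, and they concern a scalar bandwidth and the unweighted integrated square error. The auxiliary sequences of Section 2 were chosen to simplify the proofs, and we make no claim about their performance at moderate sample sizes. Their calibration, and the extension to bandwidth matrices, remain to be studied.
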